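# A SETH-Tight Trade-off for Approximating the Vertex-Diameter of Undirected Graphs with Polynomial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex-diameter of a graph is the largest number of vertices on a shortest path. It sets the sample size of the betweenness estimator of Riondato and Kornaropoulos, who bound it on weighted graphs by the size of the largest component. We determine how far this step can be improved for undirected graphs and directed acyclic graphs with $m$ edges and polynomially bounded positive integer weights.

Under the randomized Strong Exponential Time Hypothesis (SETH), for all $\gamma\in(0,1/3)$ and $\eta>0$, no algorithm running in time $O(m^{2-3\gamma-\eta})$ can distinguish constant vertex-diameter from vertex-diameter at least $m^\gamma$, even on sparse graphs. Unconditionally, for every $\varepsilon>0$, a randomized algorithm computes an $\alpha$-approximation in time $O(m^{1+\varepsilon}+m^{2+\varepsilon}/\alpha^3)$. The exponents match along the whole trade-off.

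## 1 Introduction

The *vertex-diameter* $\mathsf{VD}(G)$ counts the vertices of the shortest path that has the most of them. Riondato and Kornaropoulos [20] showed that, for fixed accuracy and confidence, $O(\log \mathsf{VD}(G))$ random shortest paths suffice to estimate the betweenness centrality of all vertices. To use this result, one needs a bound on $\mathsf{VD}(G)$ that is much cheaper than computing all shortest paths.

In an unweighted undirected graph, breadth-first search gives a 2-approximation. For weighted graphs, [20, Sect. 5.1] falls back on the size of the largest component, which can be too large by a factor of order $n$. We ask how much better a fast algorithm can do.

**Our contributions.** We first construct graphs on which a large polynomial error is unavoidable.

**Theorem 1.** *Assume randomized SETH. For all $\gamma\in(0,1/3)$ and $\eta>0$ there is a constant $c$ such that no algorithm running in time $O(m^{2-3\gamma-\eta})$ distinguishes $\mathsf{VD}(G)\le c$ from $\mathsf{VD}(G)\ge m^\gamma$ with probability $2/3$. This holds for undirected graphs and for directed acyclic graphs (DAGs), with $m=O(n)$ and integer weights in $[1,m^5]$.*

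We then show that the exponent $2-3\gamma$ is attained.

**Theorem 2.** *Fix $\varepsilon>0$ and $b\ge1$. There is a randomized algorithm that takes $\alpha\ge1$ and an undirected graph or a DAG with integer weights in $[1,m^b]$, runs in time $O(m^{1+\varepsilon}+m^{2+\varepsilon}/\alpha^3)$, and returns a number $\widehat{\mathsf{VD}}\le\mathsf{VD}(G)$. With probability at least $1-1/m$, also $\widehat{\mathsf{VD}}\ge \mathsf{VD}(G)/\alpha$.*

For these graphs, under SETH, the ratio $m^\gamma$ is therefore achievable in time $O(m^{1+\varepsilon})$ for every $\varepsilon>0$ exactly when $\gamma\ge1/3$.

Section 2 discusses related work and Sect. 3 gives the definitions. We prove Theorem 1 in Sect. 4 and Theorem 2 in Sect. 5.

## 2 Related work

Bergamini and Meyerhenke [4] approximate the vertex-diameter of an undirected graph within twice the ratio between its largest and smallest weight. Running Dijkstra's algorithm from random sources, with the hitting argument of [23], gives an $\alpha$-approximation in time $\tilde O(mn/\alpha)$. Some later betweenness estimators avoid the vertex-diameter by sampling progressively [21].

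In an unweighted digraph, $\mathsf{VD}(G)-1$ is the *reachability diameter* studied by Bals et al. [2]. Their weighted version measures the weight of a path and is a different problem from ours. Tierno and Yang [22] go beyond the square-root barrier for unweighted digraphs. Under the 3-uniform hyperclique hypothesis, they also rule out ratio $n^{2/15-\varepsilon}$ in near-linear time. This is the strongest earlier inapproximability result for the vertex-diameter that we know. Theorem 1 uses weights and a different hypothesis, and reaches the optimal exponent $1/3$.

Our construction uses lines in a grid with convex costs, as do lower bounds for distance preservers, shortcuts and hopsets [5, 8, 12, 13]. To make it sparse we use a gadget in the tradition of parametric shortest paths [7, 11, 18]. We need the number of its breakpoints to be linear in its largest slope. Its cancellation scheme resembles that of [3], and our parity argument comes from [9]. SETH was first applied to diameter approximation in [19].

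Our algorithm reweights by potentials [16]. Section 5.3 adapts the pivot partitions of Fineman [10] and of Jambulapati, Liu and Sidford [15], with the random radii of Cao, Fineman and Russell [6]. The main new step is Sect. 5.2. The resulting decomposition plays the role that simplicial partitions [17] play for lines in the plane.

## 3 Preliminaries

### 3.1 Graphs and the vertex-diameter

A graph $G=(V,E)$ has $n$ vertices, none isolated, and $m$ edges with positive integer weights. $\mathsf{VD}(G)$ is the maximum number of vertices over all shortest paths, including tied ones.

Logarithms are in base 2, and $m$ is assumed large. The notation $\tilde O$ hides powers of $\log m$ that may depend on the fixed parameters. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse polynomial in $m$. We achieve it by taking the constant $c_0$ in our sampling rates large enough. Other notation is local to its section.

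### 3.2 The hypothesis

*Randomized SETH* [14] states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)N})$.

## 4 A family of hard graphs

We represent truth assignments by lines in a grid. A line can be followed in long jumps if its assignment falsifies the formula, and only in unit steps otherwise. A grid with $h$ columns and $R$ slopes has about $h^2R$ points and $hR^2$ lines. If it can be built with about $m=h^2R$ edges, it encodes $m^2/h^3$ assignments. Each point must therefore offer $R$ slopes through very few edges.

### 4.1 A gadget with many slopes

Fix integers $a,B\ge2$, and put $T=2^a-1$ and $\Lambda=8TB$. For $1\le r\le T$, let $\nu(r)$ be the exponent of 2 in $r$. Set $\lambda_0=\lambda_{T+1}=0$ and

$$\lambda_r=\Lambda^{a-1-\nu(r)},\qquad \mu_r=2\lambda_r\left(\lambda_{r-2^{\nu(r)}}-\lambda_{r+2^{\nu(r)}}\right).$$

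Both terms in the parentheses lie in $[0,\lambda_r/\Lambda]$, so $|\mu_r|\le2\lambda_r^2/\Lambda$.

The *slope* and the *cost* of a vector $z\in\mathbb Z^T$ are

$$D(z)=\sum_r\lambda_rz_r,\qquad C(z)=\sum_r\Big(\lambda_r^2z_r^2+\mu_rz_r\sum_{r'<r}z_{r'}\Big).$$

Let $Z=\{0,\dots,B-1\}^T$. On $Z$ we have $0\le D\le R$, where $R=TB\Lambda^{a-1}$. For fixed $a$, $R=\Theta(B^a)$. For $x=(x_0,\dots,x_{a-1})\in\{0,\dots,B-1\}^a$, define $z^x\in Z$ by $z^x_r=x_{\nu(r)}$.

**Lemma 1.**

1. *If $e\in\mathbb Z^T$ and all $|e_r|<B$, then the $r$-th summand of $C(e)$ is at least $\frac34\lambda_r^2|e_r|$.*
2. *If distinct $z,z'\in Z$ agree modulo 2, then $C(z)+C(z')>2C(\frac{z+z'}2)$.*
3. *With $\theta=\sum_j\Lambda^{a-1-j}x_j$, the vector $z^x$ is the unique minimizer of $C-2\theta D$ on $Z$.*

*Proof.* We have $|\mu_r\sum_{r'<r}e_{r'}|\le2\lambda_r^2TB/\Lambda=\lambda_r^2/4$ and $e_r^2\ge|e_r|$, which gives 1. Since $C$ is a quadratic form, the two sides in 2 differ by $2C(\frac{z-z'}2)$, which is positive by 1.

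For 3, passing from $z^x$ to $z^x+e\in Z$ changes $C-2\theta D$ by $C(e)+\sum_rG_re_r$. Here, with $j=\nu(r)$,

$$G_r=2\lambda_r^2x_j+\mu_r\sum_{r'<r}z^x_{r'}+\sum_{r'>r}\mu_{r'}z^x_{r'}-2\lambda_r\sum_i\Lambda^{a-1-i}x_i .$$

Fix $i<j$. The indices $r'>r$ with $\nu(r')=i$ are $r+2^i,r+3\cdot2^i,\dots,2^a-2^i$. Their coefficients $\mu_{r'}$ telescope to $2\Lambda^{a-1-i}\lambda_r$, so they cancel the $i$-th term of the last sum. The term $2\lambda_r^2x_j$ cancels its $j$-th term.

At most $T+a\le2T$ terms remain, each of absolute value at most $2\lambda_r^2B/\Lambda$. Hence $|G_r|\le\lambda_r^2/2$. By 1, the change is positive whenever $e\ne0$. □

### 4.2 The construction

Let $\psi$ be a $\kappa$-CNF formula on $N$ variables, with $O(N^\kappa)$ clauses. Let $H\ge2$ and $h=H^a$. The *spans* are the numbers $lH^j$ with $1\le l\le H$ and $0\le j<a$. Every integer in $[1,h]$ is a sum of at most $a$ spans.

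The *main vertices* are the integer pairs $(i,u)$ with $0\le i\le h$ and $0\le u\le2hR$. A *move* with span $g$ and vector $z\in Z$ leads from the main vertex $(i,u)$ to the main vertex $(i+g,u+gD(z))$, at cost $gC(z)$. Its *line* is

$$\big(u-iD(z),\ z_1,z_2,z_4,\dots,z_{2^{a-1}}\big).$$

**Assignments.** Given a bound $U$, take the longest initial list of primes whose product is at most $U$. Decode an integer by reading, for each prime $p$ in the list, the lowest $\lfloor\log p\rfloor$ bits of its residue modulo $p$. The primes are $O(\log U)$, and we obtain $(1-o(1))\log U$ bits. By the Chinese remainder theorem, every bit string arises from some integer in $[0,U)$.

Decode the first entry of a line with $U=hR$, and the other entries with $U=B$. Provided this yields at least $N$ bits, each line defines an assignment. Every assignment arises from a line $(u_0,x)$ with $0\le u_0<hR$. A move is *allowed* if $g=1$ or its assignment falsifies $\psi$.

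**The graph.** A clause involves at most $\kappa$ primes. For fixed $i$, whether a move falsifies the clause depends only on the residues of $u,z_1,\dots,z_T$ modulo the product of these primes. For $g>1$, a *pattern* for $(i,g)$ is a clause together with a falsifying choice of these residues. For $g=1$ there is one pattern, which imposes no condition.

For each $(i,g)$ and each of its patterns, create vertices $(r,y,u)$ with $1\le r<T$, $0\le y\le TB$ and $0\le u\le2hR$. Identify $(0,0,u)$ with the main vertex $(i,u)$ when $u$ matches the pattern. Identify every $(T,y,u)$ with $(i+g,u)$. For each $z_r\in\{0,\dots,B-1\}$ that matches the pattern, add the arc

$$(r-1,y,u)\longrightarrow(r,\ y+z_r,\ u+g\lambda_rz_r)\quad\text{of cost}\quad g(\lambda_r^2z_r^2+\mu_rz_ry),$$

whenever both ends exist. Costs are nonnegative, because $|\mu_ry|\le\lambda_r^2/4$.

In the resulting DAG $G_\psi$, the paths between consecutive main vertices realize exactly the allowed moves, with $T$ arcs per move. Give each arc the weight $1+(Th+1)\cdot\text{cost}$. No path has more than $Th$ arcs, so shortest paths minimize the cost first and the number of arcs second.

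For fixed $a$ and $\kappa$, the size of $G_\psi$ and the time to build it are

$$H^{2a+1}B^{a+2}\,(N\log(hR))^{O(1)}.\tag{1}$$

**Lemma 2.** *If $\psi$ is satisfiable, then $\mathsf{VD}(G_\psi)>h$. Otherwise $\mathsf{VD}(G_\psi)\le aT2^T+2T+1$.*

*Proof.* Let the line $(u_0,x)$ satisfy $\psi$. Consider the paths from $(0,u_0)$ to $(h,u_0+hD(z^x))$. The moves of any such path satisfy $\sum g=h$ and $\sum gD(z)=hD(z^x)$. By Lemma 1(3), its cost is at least $hC(z^x)$, with equality exactly when every move has vector $z^x$. Unit moves achieve equality. So all moves of a shortest path have line $(u_0,x)$, and these are allowed only with span 1.

Now let $\psi$ be unsatisfiable, so that all moves are allowed. Take a shortest path between main vertices, and let $n_z$ be the total span of its moves with vector $z$. Both coordinates are nondecreasing along moves. Hence any sequence of moves with the same total span and displacement stays in the grid and joins the same ends.

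Suppose $n_z,n_{z'}>0$ for distinct $z\equiv z'\pmod2$. Replacing one unit of each by two units of $(z+z')/2$ preserves span and displacement. By Lemma 1(2) it lowers the cost, a contradiction. So at most $2^T$ vectors occur.

Writing each $n_z$ as a sum of at most $a$ spans gives a path of equal cost with at most $a2^T$ moves. The shortest path therefore has at most $aT2^T$ arcs. An arbitrary shortest path has at most $T$ further arcs at each end. □

### 4.3 Undirected graphs and the lower bound

**Lemma 3.** *From a DAG $G$ with weights at most $W$, one can build in time $O(m+n\log n)$ an undirected graph $G'$ with weights $O(n^2W)$ such that $\mathsf{VD}(G)\le\mathsf{VD}(G')\le2\mathsf{VD}(G)+3$.*

*Proof.* Number the vertices topologically, and let $L=2nW+3$. Replace each arc $(u,v)$ of weight $w$ by an edge of weight $L(v-u)+w$. Join each $v$ to a new copy $\bar v$ by an edge of weight $nW$. Both vertices have *level* $v$.

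Join the middle copy to all other copies, and recurse on the two halves, as in [1]. An edge $\{\bar u,\bar v\}$ gets weight $L|v-u|+1$. Any two copies are now joined by a path of at most two edges that is monotone in level.

The *excess* of a path is its weight minus $L$ times the level difference of its ends. Every pair is joined by a path of excess at most $2nW+2<L$. Hence shortest paths are monotone in level.

Between its first and last copy, a shortest path has excess at most 2, and so at most two edges. Its parts before and after are shortest paths of $G$, as is the whole path if it has no copy. This gives the upper bound.

Conversely, a shortest path of $G$ has excess below $nW$, while any path with the same ends that uses a copy has excess at least $2nW$. So it remains shortest in $G'$. □

*Proof of Theorem 1.* By decreasing $\eta$, we may assume $2-3\gamma-\eta\ge1$. Let $\gamma'=\gamma+\eta/6$. Choose $a$ so large that

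$$(1+3/a)\gamma\le\gamma'\qquad\text{and}\qquad(1+3/a)(2-3\gamma-\eta)<2-3\gamma'.$$

For a parameter $M$, put $H=\lceil M^{\gamma'/a}\rceil$ and $B=\lceil M^{(1-2\gamma')/a}\rceil$. Lines encode $(2-3\gamma'-o(1))\log M$ bits, so we may take $M=2^{(1+o(1))N/(2-3\gamma')}$.

Build $G_\psi$, and apply Lemma 3 in the undirected case. Then double the number of edges by attaching leaves to one vertex. This ensures $m=O(n)$ and raises $\mathsf{VD}$ by at most 2.

By (1), $m\le M^{1+3/a}$ for large $N$. The unit moves alone give $m\ge M$. The weights of $G_\psi$ are $O(h^2B^{2a})=O(m^2)$, so the final weights are $O(m^4)$.

By Lemma 2, the vertex-diameter exceeds $h\ge m^\gamma$ if $\psi$ is satisfiable. Otherwise it is at most a constant $c$ that depends only on $a$. An algorithm as in the theorem would thus decide $\psi$ in time $O(2^{(1-\varepsilon)N})$, with $\varepsilon>0$ independent of $\kappa$. □

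## 5 Algorithm

The intuition is as follows. We cut every shortest path into about $\alpha$ blocks, in such a way that a search of size about $m/\alpha^2$ suffices to discover a block. About $m/\alpha$ searches from random vertices then find one.

By Lemma 3, it suffices to treat undirected graphs. We subdivide every edge, giving both halves its weight. This increases $\mathsf{VD}$ by a factor of at most 3, and we absorb constant factors by rescaling $\alpha$ and the output. Now $|V|\le3m$, and every vertex set $X$ spans at most $2|X|$ edges. For bounded $\alpha$ we run Dijkstra's algorithm from every vertex, so assume $\alpha\ge4$.

### 5.1 Regions

**Definition 1.** A *region* is a tuple $(X,Y,\varphi,\Delta,s)$ with $Y\subseteq X\subseteq V$ and $\varphi:X\to\mathbb Z$. The *length* of a walk of $G$ from $u\in X$ to $v\in X$ is its weight plus $\varphi(u)-\varphi(v)$. We require:

- **(R1)** Every edge of $G[X]$ has nonnegative length in both directions. We write $d$ for the resulting asymmetric distance in $G[X]$.
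- **(R2)** Every walk of $G$ with both ends in $Y$ and length at most $\Delta$ stays in $X$.
- **(R3)** For every $v\in X$, the *balls* $\{z:d(v,z)\le\Delta\}$ and $\{z:d(z,v)\le\Delta\}$ each have at most $s$ vertices.

The region *holds* an oriented shortest path of $G$ if the path lies in $Y$ and has length at most $\Delta/4$.

With adjacency lists sorted by length, Dijkstra's algorithm explores a ball in time $\tilde O(\min\{s,|X|\})$. By (R2), a shortest path of $G[X]$ with ends in $Y$ and length at most $\Delta$ is also a shortest path of $G$.

Let $q\ge6$ be an integer constant. Let $F=m^{\Theta(1)}$ be a power of two, and put $k=F^q=2^K\le m$. The *$t$-blocks* of a path are its $t$ consecutive parts with equally many edges.

**Lemma 4.** *From a region with $s>k^3$ one can build a random family of children $(X',Y',\varphi',\Delta',s')$. Each child comes with a power of two $t\le k$, called its split. The children always satisfy (R1), (R2) and*

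$$F\le\Delta/\Delta'\le k,\qquad s't^2\le s\,(\Delta/\Delta')^{12/q}.\tag{2}$$

*W.h.p. they satisfy (R3), have total size $\tilde O(|X|)$, and are built in time $\tilde O(k^{O(1)}|X|)$, where the exponent of $k$ is an absolute constant.*

*Moreover, let $Q$ be a held path whose number of edges is a multiple of $k$. Then for some $t$, an expected fraction $\Omega(1/\log m)$ of the $t$-blocks of $Q$ are held by children with split $t$.*

We prove the lemma in Sects. 5.2 and 5.3, and first use it. The *resolution* $\xi$ of a region is the product of the splits leading to it from the root.

**Algorithm 1 (one trial).**

1. Start from the root $(V,V,0,\Delta_0,|V|)$, where $\Delta_0$ is $4|V|$ times the largest weight.
2. Apply Lemma 4 recursively. A region is a leaf if $\Delta<1$, or $s\le k^3$, or $\xi\ge\alpha/(4k)$.
3. In each leaf with $\Delta<1$, find a path of length zero with ends in $Y$ and with the most vertices.
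4. Sample each vertex with probability $1/\alpha$. In each other leaf, explore the forward ball of every sampled $u\in Y$. Among the shortest paths from $u$ to vertices of $Y$ in this ball, find one with the most vertices.
5. Return the largest number of vertices on a path found, or 1 if none was found.

Weights are positive, so the edges of length zero form a DAG, as do the edges on shortest paths from $u$. Steps 3 and 4 are thus longest-path computations in DAGs.

*Proof of Theorem 2.* Every path found is a shortest path of $G$, so the output is at most $\mathsf{VD}(G)$.

*Time.* By (2), the recursion has constant depth. Hence all regions together have size $\tilde O(m)$, and each satisfies $s\xi^2\le|V|(k\Delta_0)^{12/q}$. W.h.p. a trial therefore builds its regions in time $\tilde O(k^{O(1)}m)$, and the expected cost of step 4 is

$$\tilde O\big(k^3m+k^2(k\Delta_0)^{12/q}\,m^2/\alpha^3\big).$$

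Since $\Delta_0$ is polynomial in $m$, we can choose $q$ large and then $F$ small so that both costs are $O(m^{1+\varepsilon/3}+m^{2+\varepsilon/3}/\alpha^3)$. We abort a trial that exceeds this bound by a factor $m^{\varepsilon/3}$. This happens with probability $O(m^{-\varepsilon/3})$.

*Accuracy.* If $\mathsf{VD}(G)\le\alpha$, the output 1 suffices. Otherwise take a shortest path $P$ with $\ell\ge\mathsf{VD}(G)/2$ edges, where $\ell$ is a power of two. In a non-leaf region, a $\xi$-block of $P$ has at least $k$ edges, so Lemma 4 applies to it.

By induction over the constant depth, an expected fraction $1/\mathrm{polylog}\,m$ of $P$ is covered by disjoint blocks held by leaves. A leaf has $\xi\le\alpha/4$, so each such block has at least $2\mathsf{VD}(G)/\alpha$ edges.

If the leaf has $\Delta<1$, the block has length zero, and step 3 succeeds. Otherwise step 4 succeeds when a vertex in the first half of the block is sampled. Since $\ell\ge\alpha/2$, a trial succeeds with probability $1/\mathrm{polylog}\,m$. We return the best of polylogarithmically many trials. □

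### 5.2 Paths with fat blocks

Fix a region. The *diamond* of $x$ and $y$ with width $\delta$ is

$$\Diamond(x,y;\delta)=\{z\in X:\ d(x,z)+d(z,y)\le d(x,y)+\delta\}.$$

The potential cancels in this inequality and $G$ is undirected, so $\Diamond(x,y;\delta)=\Diamond(y,x;\delta)$. For a path $I$, we write $\Diamond(I;\delta)$ for the diamond of its ends.

Put $\beta=1/q^2$ and $j_0=\lceil8\beta^{-1}\log\log m\rceil$, so that $2^{j_0}=\tilde O(1)$. For $0\le i\le K$, let

$$\delta_i=2^{-\beta i}\frac{\Delta}{8F},\qquad\theta_i=4^{j_0}\,2^{-(2-\beta)i}s .$$

The $2^i$-blocks of a held path $Q$ form the nodes at depth $i$ of a binary tree. A block $I$ at depth $i$ is *fat* if $|\Diamond(I;\delta_i)|>\theta_i$. By (R3), this requires $\theta_i<\min\{s,|X|\}$, and hence $i>j_0$.

The algorithm builds both the children of this subsection and those of Sect. 5.3. Here we handle the paths $Q$ for which at least half of the $k$-blocks lie inside a fat block. For such a path there is a depth $i$ at which at least $2^i/(2K)$ blocks are fat and have no fat proper ancestor.

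We run the following procedure for every $i$ with $\theta_i<\min\{s,|X|\}$. Write $t=2^i$ and $\delta=\delta_i$. Sample a set $S$ of *pivots* at rate $p=c_0\log m/\theta_i$, and explore both balls of every pivot. Let

$$\sigma_j=2c_0\,2^{(2-\beta)j}\log m .$$

Then $\sigma_j=2p\theta_{i-j}$ for $j\le i$. W.h.p. $|S|\le2p|X|$, and every ball has at most $2ps\le\sigma_{i+1}=\tilde O(k^2)$ pivots.

A pivot in the diamond of a block supplies a potential under which the following blocks are very short. The children will therefore be diamonds of pairs of pivots. The difficulty is to select only $\tilde O(|S|)$ pairs.

**Definition 2.** A *chain of height 0* is empty or is a single pivot. A *chain of height $j\le i$* is a concatenation of two chains of height $j-1$ that satisfies the following conditions whenever it is nonempty. Let $x$ and $y$ be its first and last pivots.

1. $d(x,y)\le\Delta/3$.
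2. If both halves are nonempty, the first ending at $y'$ and the second starting at $x'$, then $d(x,y')+d(y',x')+d(x',y)\le d(x,y)+4\delta$.
3. If $j\ge j_0$, its *container* $S\cap\Diamond(x,y;20K\delta)$ has at most $\sigma_j$ elements.

The chains used in this recursion are called the *nodes* of the chain.

By induction on $j$, visiting $r$ positions of a height-$j$ chain in order, on the way from its first to its last pivot, adds at most $4rj\delta$ to the distance. Taking $r=3$ shows that a pivot between $x$ and $y$ in a chain lies in $\Diamond(x,y;12K\delta)$. Taking $r=2$ and using the symmetry of diamonds then gives:

**(∗)** *If $x$ and $y$ occur in a node of height at least $j_0$, then its container includes $S\cap\Diamond(x,y;12K\delta)$. In particular, it includes every pivot that lies between $x$ and $y$ in any chain.*

**Selecting pairs.** We maintain a set of *selected* unordered pairs of pivots. Initially, for each pivot $x$ with $|S\cap\Diamond(x,x;12K\delta)|\le\sigma_{j_0}$, we select $\{x,z\}$ for all $z$ in that set.

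A position in a chain is *new* if it has two neighbors and forms a selected pair with neither. By (∗) with $x=y$, a pivot at a new position occurs only once in its chain.

Let $\tau=t/(8K)$. While some chain of height $i$ has at least $\tau$ new positions, we *accept* it. For each of its positions, with pivot $x$, we then select $\{x,z\}$ for all $z$ in the container of its height-$j_0$ node.

**Lemma 5.** *If every ball has at most $\sigma_{i+1}$ pivots, then at most $4|S|/\tau$ chains are accepted.*

*Proof.* Otherwise consider the first $N=\lceil4|S|/\tau\rceil$ accepted chains. An *incidence* is a pair $(\Gamma,x)$ such that $x$ was new in $\Gamma$ when $\Gamma$ was accepted. There are at least $N\tau\ge4|S|$ incidences, and at most $|S|$ of them belong to pivots that have only one.

Hence, for some $D\ge2$, the pivots with between $D$ and $2D$ incidences account for $\Omega(Nt/\log^2m)$ of them. Call these incidences, and their positions, *active*. A pivot is *common* to two chains if it is active in both. The number of ordered triples $(\Gamma,\Gamma',x)$ with $\Gamma\neq\Gamma'$ and $x$ common is

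$$\Omega(NtD/\log^2m).\tag{3}$$

We now bound the same number from above. Let $L=\log^4m$. An active position is *regular* if, for each $j_0\le j\le i$, its height-$j$ node has at least $2^j/L$ active positions on each side of it. A height-$j$ node makes $O(2^j/L)$ positions irregular, so a chain has $O(Kt/L)$ irregular positions. These occur in $O(NtD/\log^3m)$ triples in total.

Consider a triple in which $x$ is regular in both chains. Let $j_\Gamma\ge j_0$ be the least height at which the node of $x$ in $\Gamma$ contains another common pivot. Set $j_\Gamma=i+1$ if there is no such pivot, and define $j_{\Gamma'}$ likewise.

For the chain accepted earlier, this height exceeds $j_0$. Indeed, suppose its height-$j_0$ node contained another common pivot $y$. Let $z$ be the neighbor of $x$ towards $y$ in the later chain. By (∗), the pair $\{x,z\}$ was selected when the earlier chain was accepted. Then $x$ was not new in the later chain, a contradiction.

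Losing a factor of 2, we count only triples with $j_\Gamma\le j_{\Gamma'}$. Put $j=j_{\Gamma'}$, so that $j>j_0$. The height-$(j-1)$ node of $x$ in $\Gamma'$ contains no other common pivot. We choose at least $2^{j-1}/L$ active positions of this node as follows.

- If $j\le i$, the height-$j$ node of $x$ in $\Gamma$ contains a common pivot $y\ne x$. Choose the active positions on the side of $x$ facing $y$. They lie between $x$ and $y$ in $\Gamma'$. By (∗), their pivots are in the container of that node of $\Gamma$.
- If $j=i+1$, choose the active positions after $x$. Forward distances within a chain are at most $\Delta/3+12K\delta\le\Delta/2$. So their pivots lie in the forward ball of the first pivot of $\Gamma$. We regard the pivots of this ball as the container of a single node of height $i+1$.

Fix $\Gamma$, $j$ and a height-$j$ node of $\Gamma$. Different triples choose disjoint sets of incidences, because for the same $\Gamma'$ they use different nodes of height $j-1$. The container accounts for at most $2D\sigma_j$ active incidences, and $\Gamma$ has at most $2t/2^j$ nodes of height $j$. So the triples we count number at most

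$$N\sum_{j>j_0}\frac{2t}{2^j}\cdot\frac{2D\sigma_jL}{2^{j-1}}=O\big(NtD\,2^{-\beta j_0}\log^5m\big)=O(NtD/\log^3m).$$

Together with the bound on irregular triples, this contradicts (3). □

It follows that $O(K\sigma_{j_0}|S|)=\tilde O(|S|)$ pairs are selected.

To run the selection, we process the possible first pivots one at a time. A chain starting at $x$ uses only the $\tilde O(k^2)$ pivots in the forward ball of $x$. Dynamic programming finds such a chain with the most new positions in time $k^{O(1)}$. Its state is the height together with the first two and last two pivots, or the whole chain if it is shorter. The selected set only grows, so no first pivot needs to be revisited.

**The children.** Put $\Delta'=8\delta$ and $s'=\theta_{i-j_0}$. For each selected pair, in each order $(x,y)$ with $d(x,y)\le\Delta/3$, let

$$X'=\Diamond(x,y;2\Delta'),\qquad Y'=Y\cap\Diamond(x,y;\Delta'),\qquad\varphi'=\varphi+d(x,\cdot).$$

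We keep this child, with split $t$, if $|X'|\le s'$. The total size is $\tilde O(|S|s')=\tilde O(|X|)$. Properties (R1) and (R3) are immediate. Condition (2) follows from $\Delta/\Delta'=2^{\beta i}F$ and $s't^2\le16^{j_0}k^\beta s\le F^{2/q}s$.

For (R2), take a walk from $u\in Y'$ to $v\in Y'$ of new length at most $\Delta'$. Its old length is at most $\Delta'+d(x,v)-d(x,u)\le\Delta$, so it stays in $X$. Each of its vertices $z$ then satisfies

$$d(x,z)+d(z,y)\le\Delta'+d(x,v)+d(v,y)\le d(x,y)+2\Delta'.$$

**Lemma 6.** *Suppose at least $t/(2K)$ of the $t$-blocks of a held path $Q$ are fat with no fat proper ancestor. Then w.h.p. these children hold at least $t/(32K)$ of its $t$-blocks.*

*Proof.* Choose at least $t/(4K)$ of these fat blocks, pairwise nonadjacent. W.h.p. each has a pivot in its diamond of width $\delta$, and we fix one such pivot per block. Also w.h.p., each non-fat block at depth $i-j$ has at most $\sigma_j$ pivots in its diamond of width $\delta_{i-j}$.

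Diverting $Q$ through the pivots of $r$ chosen blocks adds at most $r\delta$ to its length. Since $Q$ is shortest, every part of the diverted walk is within $r\delta$ of being shortest. The fixed pivots, grouped by the binary tree of blocks, therefore satisfy conditions 1 and 2 of Definition 2.

For pivots $x,y$ of chosen blocks inside a block $I$, we likewise get $\Diamond(x,y;20K\delta)\subseteq\Diamond(I;22K\delta)$. For $j\ge j_0$ we have $22K\delta\le\delta_{i-j}$, and the ancestors at depth $i-j$ are not fat. So condition 3 holds too, and the pivots form a chain.

When the selection ends, this chain has fewer than $\tau$ new positions. Hence at least $t/(16K)-1$ of its consecutive pairs are selected. All but $t/2^{j_0}$ of them lie in a single node of height $j_0$. That leaves at least $t/(32K)$ pairs, and by the inclusion above their children are kept.

For such a pair $(x,y)$, take a $t$-block strictly between their two blocks, running from $u$ to $v$. Then $d(x,u)+d(u,v)+d(v,y)\le d(x,y)+2\delta$. So the block lies in $Y'$. Its new length is $d(x,u)+d(u,v)-d(x,v)\le2\delta=\Delta'/4$. □

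### 5.3 Paths with thin blocks

It remains to handle the paths for which at least half of the $k$-blocks lie in no fat block. Here we keep the potential and shrink the balls. Let

$$J=q-5,\qquad\Delta'=\frac{8\Delta}k,\qquad s_j=s\Big(\frac{\log^2m}{F^2}\Big)^j,\qquad r_j=\frac{\delta_K}{8^{j+1}}.$$

Start with the partition $\Pi_0=\{X\}$. In round $j=1,\dots,J$, choose $\rho_j$ uniformly in $[2r_j,4r_j]$ and sample pivots at rate $c_0\log m/s_j$. Each pivot $z$ gives every vertex $v$ of its own $\Pi_{j-1}$-class two bits: whether $d(z,v)\le\rho_j$, and whether $d(v,z)\le\rho_j$.

Discard the vertices that receive two true bits from the same pivot. Split each class according to the bits, obtaining $\Pi_j$. Call $v$ *safe* if, in every round, none of the distances tested for $v$ lies in $(\rho_j-\Delta',\rho_j+\Delta']$.

Each class $X'$ of $\Pi_J$ becomes a child with potential $\varphi$, split $k$ and $s'=6s_J$. Its set $Y'$ consists of the safe vertices of $X'\cap Y$. The children are disjoint, and w.h.p. they are built in time $\tilde O(k^2|X|)$. Property (R1) is inherited, and (2) follows from $s'k^2\le F^{11}s$.

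For (R2), a walk from $u\in Y'$ to $v\in Y'$ of length at most $\Delta'$ stays in $X$. Let $w$ be one of its vertices, and let $z$ be a pivot of round $j$ that labels $u$ and $v$. By safety, either $d(z,u)\le\rho_j-\Delta'$ or $d(z,v)>\rho_j+\Delta'$. In both cases $w$ gets the same first bit as $u$ and $v$, and the second bit is symmetric. By induction on the rounds, $w\in X'$.

Say that $x$ is *$j$-near* a path $I$ if some $v\in I$ in the same $\Pi_j$-class has $d(x,v)\le r_j$ or $d(v,x)\le r_j$.

**Lemma 7.** *Condition on the rounds before $j$. Let $I$ be a path of length at most $r_j$ inside one class of $\Pi_{j-1}$. W.h.p. at most $6s_j+|\Diamond(I;\delta_K)|$ vertices are $j$-near $I$. If $I$ is a single vertex, the bound is $6s_j$.*

*Proof.* Fix $\rho_j$. We count the vertices that are near through $d(x,v)\le r_j$; the other direction is symmetric. Let $U$ consist of the vertices $x$ of the class with $d(x,v)\le r_j$ for some $v\in I$, and let $f(x)$ be the first such $v$. Unless $I$ is a single vertex, remove $\Diamond(I;\delta_K)$ from $U$.

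Say that $z$ *excludes* $x$ if sampling $z$ prevents $x$ from being near in this direction. Take distinct $x,x'\in U$, with $f(x)$ no later than $f(x')$.

- If $d(x,x')>\rho_j$, then $x$ excludes $x'$. Indeed, every $v\in I$ with $d(x',v)\le r_j$ has $d(x,v)\le2r_j\le\rho_j$.
- If $d(x,x')\le\rho_j$, then $x'$ excludes $x$. Indeed, a vertex $v\in I$ with the same bits as $x$ would have $d(v,x')\le\rho_j$. If $I$ is a single vertex, then $v$ is discarded. Otherwise $x'\in\Diamond(I;7r_j)$, contrary to $x'\in U$.

So in every pair, one vertex excludes the other. Hence at most $3s_j$ vertices of $U$ have fewer than $s_j$ excluders. W.h.p. every other vertex has a sampled excluder. □

The single-vertex case with $j=J$ gives (R3), since $\Delta'\le r_J$.

**Lemma 8.** *Suppose at least half of the $k$-blocks of a held path $Q$ lie in no fat block. Then a uniformly random $k$-block is held by one of these children with probability at least $1/4-o(1)$.*

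*Proof.* For $-1\le j\le J$, let $I_j$ be the $F^{j+5}$-block containing the random block, which is itself $I_J$. By Markov's inequality, the following all hold with probability at least $1/4$:

- no $I_j$ is fat;
- $I_{-1}$ has length at most $2\Delta/F^4$;
- $I_J$ has length at most $2\Delta/k=\Delta'/4$.

Round $j$ *succeeds* if $I_j$ lies in one class of $\Pi_j$ and the round makes none of its vertices unsafe. It suffices to show, for each $j$, that with probability only $o(1)$ the three events hold and round $j$ is the first to fail.

Condition on $I_{j-2}$. We may assume that it is not fat, has length at most $2\Delta/F^4$ and, if $j\ge2$, lies in one class of $\Pi_{j-2}$. A non-fat block $I_l$ satisfies

$$|\Diamond(I_l;\delta_K)|\le4^{j_0}k^\beta F^{-2l-10}s\le F^{-2l-9}s.\tag{4}$$

Hence w.h.p. at most $7s_{j-1}$ vertices are $(j-1)$-near $I_{j-2}$. This follows from Lemma 7 if $j\ge2$, and from (R3) if $j=1$. Condition on the rounds before $j$ as well. The block $I_j$ is still uniform among $F^2$ sub-blocks of $I_{j-2}$.

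Put $\omega=10\Delta/F^4$. It is at least $\Delta'$ plus the length of any sub-block, and $\omega F^2\le r_j$. Say that $z$ *threatens* the sub-block from $u$ to $v$ if

$$d(z,v)-\omega\le\rho_j<d(z,u)+\omega .$$

If it does not, then the first bit from $z$ is constant on the sub-block and makes none of its vertices unsafe.

Let $g(w)$ be $d(z,w)$ clipped to the interval $[r_j,5r_j]$. Over the choice of $\rho_j$, a threat has probability at most $(g(u)-g(v)+2\omega)/(2r_j)$, and this quantity is nonnegative. Summed over the $F^2$ sub-blocks, it telescopes to at most 3. Define threats for the second bit symmetrically. A given $z$ then threatens $I_j$ with probability at most $6/F^2$.

If the earlier rounds succeeded, every threatening pivot in the class of $I_j$ is $(j-1)$-near $I_{j-2}$, because $\rho_j+\omega\le r_{j-1}$. Such a pivot exists with probability at most

$$7s_{j-1}\cdot\frac{c_0\log m}{s_j}\cdot\frac6{F^2}=O\Big(\frac1{\log m}\Big).$$

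The only other way to fail is for a vertex of $I_j$ to be discarded. This requires a pivot in $\Diamond(I_j;\delta_K)$. By (4), that has probability $o(1)$ when $I_j$ is not fat. □

Lemmas 6 and 8 together cover every held path. This completes the proof of Lemma 4, and hence of Theorem 2.

### 5.4 Discussion

For the graphs of Theorem 2, take $\alpha=m^{1/3}$. In time $O(m^{1+\varepsilon})$ we obtain the number $\alpha\widehat{\mathsf{VD}}$, which is an upper bound on $\mathsf{VD}(G)$ with probability at least $1-1/m$. Its logarithm, which enters the sample size of [20], exceeds $\log\mathsf{VD}(G)$ by at most $\frac13\log m$.

Under SETH, the coefficient $\frac13$ cannot be lowered. By Theorem 1, an almost-linear-time procedure that returns valid upper bounds must return $m^{\Omega(1)}$ on some graphs of constant vertex-diameter. On these graphs the formula of [20] asks for $\Omega(\log n)$ samples, although the true vertex-diameter would give a constant. This limits that formula; it is not a lower bound on other ways of estimating betweenness.

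## 6 Conclusions

For undirected graphs and DAGs with polynomial integer weights, we determined under SETH the time needed to approximate the vertex-diameter within $m^\gamma$. For $0<\gamma\le1/3$, the exponent of $m$ is $2-3\gamma$.

The algorithm hides large constants and logarithmic factors, and we have not evaluated it experimentally. We do not prove it for digraphs with cycles, where diamonds are not symmetric, or for superpolynomial weights. The optimal exponent for unweighted digraphs is also not determined here.
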